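# BASIS FACTORIZATION FOR NESTED BLOCK-ANGULAR LINEAR PROGRAMS: FASTER UPDATING, WITH MATCHING ALGEBRAIC LOWER BOUNDS FOR PROBLEMS WITH MANY BLOCKS

Claude

*Autonomous unpublished manuscript*

## Abstract

A factorization is developed for the bases of linear programs whose blocks are arranged in a tree, with coupling constraints and coupling variables allowed at every level. Suppose that the tree has $N$ nodes, that each node involves at most $m$ rows and coupling columns, and that the tree is divided into vertical paths, at most $s$ of which are met between the root and any leaf. In exact real arithmetic, a basic column can be replaced, and any entry of the simplex tableau computed, deterministically in

$$O\big(m^2(s+\lg N/\lg m)\big)$$

operations in the worst case. Earlier techniques give $O(m^2\lg N)$. For staircase problems $s=1$, so the cost is $O(m^2)$ whenever the number of stages is polynomial in $m$.

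For $m\ge15$, $N\ge m^{12}$ and $s\le1+\lg N$, the bound is shown to be optimal up to a constant factor among algebraic procedures that learn each incoming column when it enters. This holds even with amortization, zero-error randomization and unlimited preprocessing.

# CHAPTER 1. GENERAL

## 1.1. Introduction and Summary

A large linear program often consists of many small subsystems, linked over time or through a hierarchy of shared resources. A step of the Simplex Method replaces only one basic column. We ask how much arithmetic is needed to keep a usable representation of the inverse under such replacements.

Winkler [19] gave an Updating Procedure (his Theorem 5) for block-angular problems with coupling constraints and coupling variables. It replaces at most two columns in the block bases, and also revises a Working Basis and a matrix $V$. He nested the procedure for problems with coupling constraints only. For a staircase with $N$ stages of order $m$, an update then involves up to $\lfloor\lg N\rfloor+1$ inverses and $\lfloor\lg N\rfloor$ matrices $V$ (his Propositions 2 and 6). The largest $V$ has about $Nm$ rows. For related factorizations see Graves and McBride [11] and Fourer [8].

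The best bounds known to us come from work on interior point methods. Dong, Lee and Ye [7] update a Cholesky factor along a balanced elimination tree. Dong, Goranci, Li, Sachdeva and Ye [6] pass low-rank changes up a separator tree of Schur complements of height $O(\lg N)$. Applied to $BB^T$, where $B$ is the basis, the latter technique gives $O(m^2\lg N)$ operations per replacement. It is the closest earlier work.

Much smaller costs were not excluded. The inverse of a single dense $m\times m$ matrix can be maintained under entry changes and entry queries in $o(m^{3/2})$ operations each [1], [3]. The unconditional algebraic lower bound of Frandsen, Hansen and Miltersen [9] for that problem is $\Omega(m)$. Pătraşcu and Demaine [14] proved a bound of $\Omega(\lg N)$ for partial sums, which form the simplest staircase.

We prove the following results. The parameters are defined in section 2.1.

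1) In exact real arithmetic, a replacement or a tableau entry costs $O(m^2(s+\lg N/\lg m))$ operations in the worst case (Theorems 1 and 2). No sub-block of the basis is assumed square or nonsingular. One can always take $s\le1+\lg N$, so this is never worse than $O(m^2\lg N)$. For staircases with $N\ge m$ it is better by a factor of order $\lg m$.

2) Let $m\ge15$, $N\ge m^{12}$ and $s\le 1+\lg N$. Then there is a structure with these parameters on which every algebraic procedure needs $\Omega(m^2(s+\lg N/\lg m))$ operations per request, when incoming columns are presented as they enter (Theorem 3).

In this range and model the complexity is therefore $\Theta(m^2\lg N/\lg m)$ for staircases and $\Theta(m^2\lg N)$ for general trees.

Chapter 2 develops the factorization and its updating. Chapter 3 applies it to the Simplex Method. Chapter 4 proves the lower bounds, and Chapter 5 gives conclusions.

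## 1.2. Conventions and Motivation

We write $\lg$ for the logarithm to base 2. Upper bounds count exact arithmetic operations, comparisons and operations on indices. Put $\omega=\lg7<2.81$. We use the fact that products, inverses and reduced row echelon forms of matrices with $O(q)$ rows and columns can be computed in $O(q^\omega)$ operations [4, Chapters 15 and 16].

The saving comes from cutting a staircase into about $m^{1/11}$ parts at each level instead of two. The matrix that couples the parts is then much larger than one stage, yet we can afford only a constant number of stage-sized matrix-vector products on it. We choose coordinates in which all transitions between its stages are diagonal. A vector is converted to these coordinates once. Its interaction with each of $O(m)$ postponed updates then costs $O(m)$.

Several ingredients of the upper bound are known:

- The use of $BB^T$ in the Simplex Method goes back to Gill and Murray [10].
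- Long columns are split as in Vanderbei [17].
- Rank-one changes are passed through Schur complements as in [6].
- Postponed updates with periodic rebuilding follow Bisschop and Meeraus [2] and Sankowski [16].
- The diagonalizing coordinates are the barcode bases of persistence theory [12]. The Bruhat generators of Pernet and Storjohann [15] are a related representation.

The new step is Lemma 4, which keeps the cost per level at $O(m^2)$ despite the large number of parts.

The lower bounds use the information transfer method of [14], the bit-reversal order of Wilber [18], and generic inputs in the spirit of [9]. The requests follow the pattern of Pătraşcu's multiphase problem [13]. A cell-probe bound showing that a product with a *supplied* vector must read essentially a whole matrix appears in [5]. Our queries supply only indices, and Lemmas 6 and 7 are what make them expensive.

# CHAPTER 2. FACTORIZATION THEORY

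## 2.1. The Problem

A *nested structure* with parameters $(m,N,s)$, where $m\ge2$, consists of a set of rows, a fixed list of *coupling columns*, and a rooted tree with at most $N$ nodes. They satisfy the following conditions.

a) Each node has a *bag* of at most $m$ members, which are rows or coupling columns.

b) The nodes whose bags contain a given row or coupling column form a nonempty connected set.

c) If a coupling column has a non-zero in some row, then some bag contains both.

d) The tree is partitioned into vertical paths, called *branches*. Every path from the root to a leaf meets at most $s$ branches.

Continuing each branch into the child with the largest subtree gives $s\le1+\lg N$. If the tree is a path, $s=1$.

A *block column* at node $t$ is any real column whose non-zeros lie in rows of the bag of $t$. It is presented by $t$ and its coefficients, and need not be known in advance. A coupling column is presented by its name. A *basis* $B$ is a nonsingular square matrix made of block columns and coupling columns.

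The structure and an initial basis are given. For a basic column $k$ and a block or coupling column $d$, we must serve two kinds of request:

- ENTRY$(k,d)$: return the component of $B^{-1}d$ belonging to $k$.
- EXCHANGE$(k,d)$: replace $k$ by $d$, provided that this component is non-zero.

Unit vectors are block columns, so ENTRY gives every entry of $B^{-1}$.

## 2.2. Constructive Development of the Factorization

### 2.2-1 Reduction to Local Columns

Put $q=3m$. When rows have been distributed among the nodes of a tree, call a vector *local* if it is supported on one node or on two adjacent nodes.

**Lemma 1:** The problem reduces to one on a tree with at most $2N$ nodes and the same $s$, in which each node owns exactly $q$ rows and all columns are local. Each request becomes one request of the same kind.

**Proof:** Replace each node with $c>2$ children by a vertical chain of $c$ copies with the same bag, and attach one child to each copy. The child that continues the node's branch, if there is one, goes to the last copy. The chain joins that branch. The tree is now binary and has at most $2N$ nodes, and $s$ is unchanged.

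We form new rows and a set of *permanent* columns, which are always basic.

For each row $i$ in the bag of $t$, create a row $(i,t)$ owned by $t$. For each edge $tt'$ whose two bags contain $i$, create the permanent column $e_{(i,t)}-e_{(i,t')}$.

Write each coupling column as $a_j=\sum_t a_{j,t}$. Here $t$ ranges over the nodes whose bags contain $j$, and $a_{j,t}$ is supported on rows in the bag of $t$. Let $t_j$ be the highest of these nodes. For each such $t$ create a row $(j,t)$. It is owned by $t$ if $t=t_j$, and otherwise by the parent of $t$. Create also the permanent column

$$\sum_i (a_{j,t})_i\,e_{(i,t)}+e_{(j,t)}-\sum_c e_{(j,c)},\tag{2.1}$$

where $c$ ranges over the children of $t$ whose bags contain $j$.

Each node now owns at most $3m$ rows. Pad it to $q$ rows, with a permanent unit column for each added row.

The *image* of a block column at $t$ has the same coefficients, placed in the rows $(i,t)$. The image of coupling column $j$ is $-e_{(j,t_j)}$. All images and permanent columns are local.

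Define a linear map $\Phi$ onto the original row space as follows. It sends padding rows to zero, and

$$\Phi e_{(i,t)}=e_i,\qquad \Phi e_{(j,t)}=-\sum_{t'\text{ in the subtree of }t}a_{j,t'}.$$

Then $\Phi$ annihilates the permanent columns and sends each image to its original.

The permanent columns are independent. Indeed the columns (2.1) are unit triangular on the rows $(j,t)$, where the others vanish, and the others are edge vectors of a forest and padding unit vectors. Their number is the number of new rows minus the number of original rows. Hence they form a basis of $\ker\Phi$.

It follows that the permanent columns and the images of the columns of $B$ form a nonsingular matrix $\tilde B$ exactly when $B$ is nonsingular. Applying $\Phi$ to $\tilde B\tilde x=\tilde d$ shows that the components of $\tilde x$ at the images are those of $B^{-1}\Phi\tilde d$. ||

From now on we work with

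$$M=\tilde B\tilde B^T=\sum_{a\text{ basic}}aa^T .\tag{2.2}$$

This matrix is positive definite, so no pseudobasic columns in the sense of [19] will be needed.

### 2.2-2 The Associated Tree

Put $b=\max(2,\lfloor q^{1/11}\rfloor)$. Then

$$b^2q^\omega=O(q^3),\qquad \lg b=\Theta(\lg m).\tag{2.3}$$

Let $Q$ be a segment of a branch. Its *piece* $X$ consists of $Q$ and all subtrees that hang from nodes of $Q$ off the branch. The set $\partial X$ of outside neighbors of $X$ has at most two members: the parent of the top of $Q$, and the successor on the branch of the bottom of $Q$. The whole tree is the piece of the branch containing the root.

We divide a piece as follows. Give each node of $Q$ a weight equal to one plus the number of nodes hanging from it off the branch. Going down $Q$, mark the node at which the accumulated weight first reaches $i|X|/b$, for each $i=1,\dots,b$. The marked nodes form the *separator* $R_X$, with $1\le|R_X|\le b$. The *children* of $X$ are

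i) the pieces of the maximal unmarked segments of $Q$, and

ii) the subtrees hanging off the branch from marked nodes. Each of these is the piece of a whole branch.

Repeating the division gives the *associated tree* of pieces. Their separators partition the nodes. A *chain* consists of a piece and all its ancestors.

List the nodes of $R_X\cup\partial X$ from top to bottom. Call a vector on their rows *short at $X$* if it is supported on one node or on two consecutive nodes of the list.

**Lemma 2:**

a) A chain has at most $s+\lg(2N)/\lg b$ pieces.

b) If $Y$ is a child of $X$, every vector supported on $\partial Y$ is short at $X$.

c) The pieces whose separators contain the one or two nodes of a local vector lie on one chain. The vector is short at the lower of them, which we call its *home*.

**Proof:** A child of type i) has fewer than $|X|/b$ nodes. Passing to a child of type ii) enters a new branch, and this happens at most $s-1$ times on the way down. This proves a).

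The boundary of a child of type i) consists of the listed nodes immediately above and below its segment. The boundary of a child of type ii) is one marked node. This proves b). By induction it also shows that $\partial X$ lies in the separators of proper ancestors of $X$.

For c), let $t\in R_X$ and let $t'$ be adjacent to $t$. Either $t'\in X$, and then $t'$ is in the separator of $X$ or of a descendant, or $t'\in\partial X$. So the two pieces lie on one chain. If $X$ is the lower one, both nodes are on its list. Being adjacent, they are consecutive there. ||

### 2.2-3 The Working Matrices

Working upward, define the *Working Matrix* of $X$, on the rows of $R_X\cup\partial X$, by

$$W_X=\sum_{\substack{a\text{ basic}\\ \text{home}(a)=X}}aa^T+\sum_{Y\text{ child of }X}S_Y=\begin{pmatrix}K_X&E_X^T\\E_X&F_X\end{pmatrix},\qquad S_X=F_X-E_XK_X^{-1}E_X^T .\tag{2.4}$$

The partition is into $R_X$ and $\partial X$. By Lemma 2, $W_X$ is block tridiagonal in the order of the list.

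These formulas describe block Gaussian elimination on $M$, with children eliminated before parents. At any moment the remaining matrix is a sum of two kinds of term: the $aa^T$ whose homes are unprocessed, and the $S_Y$ of processed pieces with unprocessed parents. When the turn of $X$ comes, the only terms that can meet $R_X$ are those in (2.4). So $K_X$ is a pivot block of $M$, and is therefore positive definite. The same holds for any positive definite sum of terms $aa^T$ with local $a$.

For vectors that are short at $X$, put

$$c_X(x)=x_\partial-E_XK_X^{-1}x_R,\qquad \langle x,y\rangle_X=x_R^TK_X^{-1}y_R .$$

For a local $x$, put $x^X=x$ at its home. Going upward, give the parent of $X$ the vector $c_X(x^X)$. Put $x^X=0$ off this chain. The vectors $x^X_R$ are the result of forward elimination on $x$. Hence for local $x$ and $y$,

$$x^TM^{-1}y=\sum_X\langle x^X,y^X\rangle_X .\tag{2.5}$$

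## 2.3. Some Properties of a Working Matrix

We first construct barcode bases. The construction is essentially that of [12], and is included for its operation count.

**Lemma 3:** Given $q\times q$ matrices $T_1,\dots,T_{r-1}$, one can compute in $O(r^2q^\omega)$ operations nonsingular matrices $Z_1,\dots,Z_r$ and diagonal 0-1 matrices $D_1,\dots,D_{r-1}$ with

$$T_jZ_j=Z_{j+1}D_j .\tag{2.6}$$

**Proof:** Start with $Z_1=I$. Suppose that (2.6) holds for $j<i$, and write $z_{j,a}$ for column $a$ of $Z_j$. Let $\beta(a)$ be the least $j\le i$ such that $D_j,\dots,D_{i-1}$ all have a one in position $a$.

Order the column indices by nondecreasing $\beta$, and compute the reduced echelon form of $T_iZ_i$ in this order. This gives a set $P$ of independent columns and, for each $a\notin P$, an expression

$$T_iz_{i,a}=\sum_p\gamma_{pa}T_iz_{i,p},$$

in which only indices $p\in P$ preceding $a$ occur. For $\beta(a)\le j\le i$, replace $z_{j,a}$ by $z_{j,a}-\sum_p\gamma_{pa}z_{j,p}$. Each $Z_j$ is multiplied by a matrix that is unit triangular in the chosen order, so it stays nonsingular.

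Column $a$ of (2.6) is preserved for $\beta(a)\le j<i$, because $\beta(p)\le\beta(a)$. For $j=\beta(a)-1$ its left side is unchanged and its right side is zero. For smaller $j$ neither side changes.

Now $T_iz_{i,a}=0$ for $a\notin P$. Put $z_{i+1,p}=T_iz_{i,p}$ for $p\in P$, and complete these columns to a basis using the echelon form of $(T_iZ_i\ \ I)$. Let $D_i$ have its ones in the positions $P$. The step costs $O(iq^\omega)$. ||

Fix a piece, drop the subscript $X$, and put $r=|R|\le b$.

**Lemma 4:** After $O(q^3)$ operations of preparation, and with $O(rq^2)$ storage, each of the following can be done in $O(q^2)$ operations in the worst case:

a) compute $c(x)$ or $\langle x,y\rangle$ for short $x,y$;

b) add $\sigma uu^T$ to $W$, where $u$ is short, $\sigma\ne0$, and $K$ remains positive definite.

Moreover $K^{-1}$, $E$ or $E^T$ can be applied to any vector in $O(rq^2)$ operations.

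**Proof:**

*Step 1: A fixed matrix.* Let $K_{ij}$ be the blocks of $K$. Put

$$H_r=K_{rr},\qquad T_j=-H_{j+1}^{-1}K_{j+1,j},\qquad H_j=K_{jj}-T_j^TH_{j+1}T_j .$$

The $H_j$ are the pivot blocks of elimination from the bottom, so they are positive definite. Let $H=\mathrm{diag}(H_j)$, and let $T$ have the blocks $T_j$ just below its diagonal and zeros elsewhere. Then

$$K=(I-T)^TH(I-T).$$

With the $H_j^{-1}$ stored, this applies $G=K^{-1}$ to a vector in $O(rq^2)$ operations. It also gives $EG$ and $S$ in $O(rq^\omega)$. We store $EG$, so that $c(x)$ costs $O(q^2)$ for short $x$.

The matrix $(I-T)G=H^{-1}(I-T)^{-T}$ is block upper triangular, with diagonal blocks $H_j^{-1}$. Hence

$$G_{11}=H_1^{-1},\qquad G_{j+1,i}=T_jG_{ji}\ \ (i\le j),\qquad G_{j+1,j+1}=H_{j+1}^{-1}+T_jG_{jj}T_j^T .$$

Compute the diagonal blocks of $G$, and apply Lemma 3 to the $T_j$. For $i\le j$ we obtain

$$y_j^TG_{ji}x_i=(Z_j^Ty_j)^T\,(D_{j-1}\cdots D_i)\,(Z_i^{-1}G_{ii}x_i).\tag{2.7}$$

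Store the matrices $Z_i^T$ and $Z_i^{-1}G_{ii}$, and all the diagonal products in (2.7). The latter occupy $O(r^2q)=O(rq^2)$ locations. By (2.3), the preparation costs $O(q^3)$.

The *label* of a short vector $x$ consists of $Z_i^Tx_i$ and $Z_i^{-1}G_{ii}x_i$ for the at most two blocks of $x_R$ in its support. A label costs $O(q^2)$. From the labels of $x$ and $y$, formula (2.7) and symmetry give $x_R^TGy_R$ in $O(q)$ operations.

*Step 2: Postponed updates.* Let a subscript 0 refer to the matrix prepared in Step 1. Suppose that

$$W=W_0+U\Sigma U^T,$$

where $U$ has at most $4q$ short columns and $\Sigma$ is diagonal and nonsingular. We store $U$, $\Sigma$, the labels of the columns of $U$, the matrix $c_0(U)$ formed column by column, and the inverse of

$$\Gamma=\Sigma^{-1}+U_R^TK_0^{-1}U_R .$$

This inverse exists because $\det K=\det K_0\det\Sigma\det\Gamma$. The Woodbury identity gives

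$$K^{-1}=K_0^{-1}-K_0^{-1}U_R\Gamma^{-1}U_R^TK_0^{-1}.\tag{2.8}$$

Put $h(x)=U_R^TK_0^{-1}x_R$. By (2.8), $\Sigma U_R^TK^{-1}x_R=\Gamma^{-1}h(x)$. Since $E=E_0+U_\partial\Sigma U_R^T$, it follows that

$$\langle x,y\rangle=\langle x,y\rangle_0-h(x)^T\Gamma^{-1}h(y),\qquad c(x)=c_0(x)-c_0(U)\Gamma^{-1}h(x).$$

Once the label of $x$ is known, each of the at most $4q$ components of $h(x)$ costs $O(q)$. This proves a).

To append a term $\sigma uu^T$, compute the label of $u$, together with $c_0(u)$, $h(u)$ and $\langle u,u\rangle_0$. The matrix $\Gamma$ gains one row and column, and it is nonsingular before and after. The bordering formula therefore updates its inverse in $O(q^2)$ operations.

The last assertion of the lemma follows from (2.8) and the expression for $E$.

*Step 3: Rebuilding.* Divide the updates of this Working Matrix into phases of $2q$ updates. An active copy of the representation serves all requests.

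During the first $q$ updates of a phase, form the matrix as it stood at the start of the phase and carry out Step 1 on it. This costs $O(q^3)$, and we spend $O(q^2)$ on it at each update. During the last $q$ updates, append the $2q$ terms of the phase to the new copy in order, two at a time. At the end of the phase the new copy becomes active.

No copy ever holds more than $4q$ postponed terms. This proves b). ||

## 2.4. Updating the Factorized Representation

**Lemma 5:** Suppose that $\sigma uu^T$ is added to $W$ and that $K$ remains positive definite. Let $c=c(u)$ and $\rho=\langle u,u\rangle$ be computed before the change. Then $1+\sigma\rho>0$, and $S$ increases by $\dfrac{\sigma}{1+\sigma\rho}\,cc^T$.

**Proof:** The number $1+\sigma\rho$ is the ratio of the new and old determinants of $K$. Congruence by $\begin{pmatrix}I&0\\-EK^{-1}&I\end{pmatrix}$ preserves Schur complements onto $\partial X$. It takes $W$ to $\mathrm{diag}(K,S)$ and $u$ to $(u_R,c)$. So the new Schur complement is

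$$S+\sigma cc^T-\sigma^2\,u_R^T(K+\sigma u_Ru_R^T)^{-1}u_R\;cc^T=S+\Big(\sigma-\frac{\sigma^2\rho}{1+\sigma\rho}\Big)cc^T .$$

The coefficient equals $\sigma/(1+\sigma\rho)$. ||

**Theorem 1 (Updating Procedure):** Let a nested structure with parameters $(m,N,s)$ and a basis be given. In exact real arithmetic the factorization can be built in $O(Nm^3+N\lg N)$ operations, and it occupies $O(Nm^2)$ storage. Each EXCHANGE then takes

$$O\big(m^2(s+\lg N/\lg m)\big)$$

operations, deterministically and in the worst case. It makes at most two rank-one changes to any Working Matrix, and only on two chains. Either of the two columns may be a coupling column.

**Proof:** The associated tree can be built in $O(N\lg N)$ operations, since a node lies in the segment $Q$ of $O(1+\lg N)$ pieces. There are at most $2Nq$ basic columns and at most $2N$ pieces. So (2.4) and the preparations of Lemma 4 cost $O(Nq^3)$. The storage is $O(\sum_X|R_X|q^2)=O(Nq^2)$.

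To add $\sigma uu^T$ to $M$ for a local $u$, start at the home $X$ of $u$ and proceed as follows.

*Step 1:* Compute $c=c_X(u)$ and $\rho=\langle u,u\rangle_X$.

*Step 2:* Add $\sigma uu^T$ to $W_X$.

*Step 3:* If $X$ is the root, stop. Otherwise replace $u$ by $c$, $\sigma$ by $\sigma/(1+\sigma\rho)$, and $X$ by its parent. Return to Step 1.

If the new $M$ is positive definite, so are all its pivot blocks. By (2.4) and Lemma 5, the steps then produce exactly its Working Matrices. By Lemma 2 b), $u$ is short at every piece visited.

For an EXCHANGE, let $\tilde d$ and $\tilde a$ be the images of the incoming and outgoing columns. First add $\tilde d\tilde d^T$, and then subtract $\tilde a\tilde a^T$. The first change preserves positive definiteness. The second produces the matrix (2.2) of the new basis, which is positive definite.

Each visit costs $O(m^2)$ by Lemma 4. There are $O(s+\lg N/\lg m)$ visits by Lemma 2 a) and (2.3). ||

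# CHAPTER 3. USING THE FACTORIZATION IN THE SIMPLEX METHOD

## 3.1. Tableau Entries and the Two Transformations

**Theorem 2:** With the representation of Theorem 1, ENTRY takes $O(m^2(s+\lg N/\lg m))$ operations in the worst case. For arbitrary vectors $d$ and $c$, the forward transformation $B^{-1}d$ and the backward transformation $cB^{-1}$ take $O(Nm^2)$ operations.

**Proof:** We have $\tilde B^{-1}=\tilde B^TM^{-1}$. So ENTRY$(k,d)$ equals $\tilde a_k^TM^{-1}\tilde d$, where $\tilde a_k$ and $\tilde d$ are the images of the two columns. Formula (2.5) evaluates this on two chains, at a cost of $O(q^2)$ per piece.

To apply $M^{-1}$ to an arbitrary $z$, first go upward, subtracting $E_XK_X^{-1}z_{R_X}$ from $z_{\partial X}$. Then go downward, putting $x_{R_X}=K_X^{-1}(z_{R_X}-E_X^Tx_{\partial X})$. By Lemma 4 this costs $O(Nq^2)$. A multiplication by $\tilde B$ or $\tilde B^T$ costs the same.

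For the forward transformation, place each $d_i$ in one row $(i,t)$ and solve with $\tilde B$, as in Lemma 1.

For the backward transformation, solve $\tilde\pi\tilde B=(c,0)$, with zeros at the permanent columns. Then $\tilde\pi$ vanishes on $\ker\Phi$, so $\tilde\pi=\pi\Phi$ with $\pi B=c$. We read off $\pi_i=\tilde\pi_{(i,t)}$. ||

We may put the objective row in every bag, with the objective variable always basic. We may also put the right hand side in every bag, as a coupling column that never enters. This increases $m$ by at most two. ENTRY then gives any single basic value, price or reduced cost.

## 3.2. Application to Staircase and Block-Angular Problems

For a staircase take a path, and let bag $i$ contain the rows of stages $i$ and $i+1$. For a block-angular problem take a path with one node for each block, whose bag contains the rows of that block. In both cases put all coupling constraints and coupling columns in every bag. Then $s=1$, and Theorems 1 and 2 give the following.

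**Corollary:** Suppose that a staircase or block-angular problem has $N$ stages or blocks of $O(m)$ rows each, $O(m)$ coupling constraints and $O(m)$ coupling variables. Then each EXCHANGE and each ENTRY takes $O(m^2(1+\lg N/\lg m))$ operations. If $N\le m^{O(1)}$, this is $O(m^2)$.

# CHAPTER 4. LOWER BOUNDS

## 4.1. Algebraic Procedures

An *algebraic procedure* has a fixed countable field $\Bbbk\subset\mathbb R$ of constants. Its *values* are the constants, the coefficients it has received, and the results of its operations.

An operation takes two values $x,y$ and creates a real number that is algebraic over $\Bbbk(x,y)$. This includes the four arithmetic operations and square roots. Every answer must be a correct value already held.

We count *uses* of values: two for each operation and one for each answer. Storage, copying, comparisons and all decisions about what to do next are free. So is any finite amount of preprocessing. Random decisions are allowed. The procedure receives an incoming block column only when that column enters.

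The procedure of Chapters 2 and 3 is of this kind. A lower bound on uses gives, up to a factor of two, a lower bound on the number of operations and answers.

Our request sequences will be random and independent of the procedure's decisions. We may therefore fix its random choices and treat it as deterministic. Apart from $m,N,s$, the notation of this chapter is independent of Chapter 2.

## 4.2. A Family of Bases

Let $m\ge15$ and put $w=\lfloor(m-9)/6\rfloor$, so that $w\ge m/20$. Take a rooted tree with at most two children per node. Node $t$ has scalar variables $\alpha_t,z_t,\gamma_t$, vector variables $f_t,g_t\in\mathbb R^w$, and the $2w+3$ rows

$$\begin{gathered}\alpha_t-\alpha_{t^-},\qquad z_t-\theta_t\alpha_t,\qquad f_t-\sum_{c\text{ child of }t}f_c-v_tz_t,\\ g_t-g_{t^-}-C_tf_t,\qquad \gamma_t-u_t^Tg_t .\end{gathered}\tag{4.1}$$

Here $t^-$ is the parent of $t$, and terms containing it are omitted at the root. The data are a scalar $\theta_t$, a $w\times w$ matrix $C_t$, and the *pair* $(u_t,v_t)$ of vectors in $\mathbb R^w$.

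Order the variables and rows as follows: $\alpha$ downward, $z$, $f$ upward, $g$ downward, $\gamma$. The matrix is then unit triangular, so it is a basis for all data.

Let the bag of $t$ contain the rows of $t$ and of its children. It has at most $3(2w+3)\le m$ members, and every column is a block column. If the tree is a path, the matrix is a staircase.

Changing $\theta_t$, or one entry of $C_t$, is an EXCHANGE. The other coefficients of the incoming column are values that the procedure already holds.

Let $C(p,p')$ be the sum of $C_t$ over the common ancestors of $p$ and $p'$, where a node counts as its own ancestor. Substitution in (4.1) shows that the following are entries of $B^{-1}$:

$$u_p^TC(p,p)v_p,\tag{4.2}$$

$$\sum_{p'}\theta_{p'}\,u_p^TC(p,p')v_{p'}.\tag{4.3}$$

Each is the value of $\gamma_p$ for a unit right hand side. For (4.2) the one is in the row of $z_p$. For (4.3) it is in the row of $\alpha_{\text{root}}$.

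Initially all $C_t$ and $\theta_t$ are zero. The pairs never change. Requests come in *rounds*, and each round supplies its own set $\Xi$ of new entries for the matrices $C_t$. We choose the coordinates of all pairs and the members of all the sets $\Xi$ to be algebraically independent over $\Bbbk$.

## 4.3. Some Properties of a Round

Fix a round and the history before it. Call the values held at its start *old*. They are algebraic over the field $F$ generated over $\Bbbk$ by the pairs and the earlier inputs.

Let $\mathbb F$ be the algebraic closure of $F(\Xi)$ in $\mathbb C$. The partial derivatives with respect to the members of $\Xi$ extend uniquely to $\mathbb F$. So every value $z$ has a gradient $\nabla z\in\mathbb F^\Xi$. Old values and constants have gradient zero.

Suppose that an operation creates $z$ from $x$ and $y$. Clear denominators in the minimal equation of $z$ over $\Bbbk(x,y)$ and differentiate. Since $z$ is a simple root, we obtain

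$$\nabla z=\lambda\nabla x+\lambda'\nabla y\quad\text{with }\lambda,\lambda'\in\Bbbk(x,y,z).\tag{4.4}$$

In particular, a value created before $\xi\in\Xi$ is supplied has zero derivative with respect to $\xi$.

A round will *select* $n$ nodes, one at a time. At any moment let $\mathcal H$ consist of the old values used so far in the round and the coordinates of the pairs selected so far in the round. Let $L$ be the algebraic closure of $\Bbbk(\mathcal H,\Xi)$. Every value created so far in the round lies in $L$. By (4.4), every value now held has its gradient in $L^\Xi$.

Call a node *fresh* if the $2w$ coordinates of its pair are algebraically independent over $\Bbbk(\mathcal H)$. A selection is fresh if its node is fresh just before it is selected.

**Lemma 6:** Let $\Lambda$ be a positive integer. Suppose that each selection is uniformly random in a prescribed group of $2n(\Lambda+n)$ nodes. Suppose also that the round takes at least $\Lambda$ uses whenever all its selections are fresh. Then its expected number of uses is at least $\Lambda/2$.

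**Proof:** Consider a selection made after fewer than $\Lambda$ uses. Let $\Bbbk'$ be generated over $\Bbbk$ by the pairs already selected, and let $\mathcal H'$ be the set of old values already used.

The unselected pairs are jointly independent over $\Bbbk'$. Suppose that $e$ of them are not fresh. Each of these has transcendence degree at most $2w-1$ over $\Bbbk'(\mathcal H')$. Hence

$$2we\le|\mathcal H'|+(2w-1)e,$$

and so $e<\Lambda$. Counting the selected nodes too, fewer than $\Lambda+n$ nodes are not fresh.

This selection therefore fails to be fresh with probability at most $1/(2n)$. So with probability at least $1/2$, either $\Lambda$ uses are reached or all $n$ selections are fresh. In both cases the round takes at least $\Lambda$ uses. ||

For a run $J$ of consecutive requests, let $V(J)\subseteq\mathbb F^\Xi$ be the span of the gradients of the values that exist before $J$ and are used during $J$. The next lemma shows that a single answer can force this space to be large.

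**Lemma 7:** Suppose that all selections are fresh and that no member of $\Xi$ is supplied during $J$. Take $L$ at the start of $J$, before the selections of $J$ are made. Suppose that an answer $y$ given during $J$ satisfies

$$\nabla y=\sum_\nu\nu\,\lambda_\nu ,$$

where the $\nu$ are distinct monomials in the coordinates of the pairs selected in $J$, and $\lambda_\nu\in L^\Xi$. Then every $\lambda_\nu$ lies in $V(J)$.

**Proof:** Take $\mathcal H$ at the start of $J$. By freshness, the coordinates of the pairs selected in $J$ are jointly independent over $\Bbbk(\mathcal H)$. The set $\Xi$ is independent over the algebraic closure of $F$, which contains $\mathcal H$ and these coordinates. Hence the coordinates are independent over $\Bbbk(\mathcal H,\Xi)$, and so over $L$.

By (4.4), $\nabla y\in V(J)$. The space $V(J)$ is spanned by vectors in $L^\Xi$, so it is the common kernel of some linear forms $\phi$ with coefficients in $L$. For each such form,

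$$\sum_\nu\nu\,\phi(\lambda_\nu)=0 .$$

By independence, every $\phi(\lambda_\nu)$ is zero. ||

## 4.4. Staircase Problems

**Proposition 1:** Let $m\ge15$ and $N\ge m^{12}$. There is a path with at most $N$ nodes, and a random round on it, that takes an expected $\Omega(m^2\lg N/\lg m)$ uses per request, whatever rounds of the same kind precede it.

**Proof:** Let $\mu$ be the power of two with $w^2<\mu\le2w^2$, and put $\beta=2\mu<m^2$. Put

$$h=\Big\lfloor\frac{\lg N}{6\lg\beta}\Big\rfloor\ge1,\qquad P=\beta^h,\qquad n=\mu P,\qquad \Lambda=\frac{hnw^2}{4}.$$

The path consists of $P$ consecutive groups of $2n(\Lambda+n)$ nodes, numbered $0,\dots,P-1$ from the root. Its number of nodes is at most

$$\tfrac52hw^2\mu^2P^3\le h\beta^3P^3\le P^6\le N .$$

Let $\pi$ reverse the $\lg P$ binary digits of an integer in $[0,P)$. The round has periods $\tau=0,\dots,P-1$. In period $\tau$ we do two things.

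1) Replace, one at a time, the $w^2$ entries of $C_t$ at the top node of group $\pi(\tau)$ by new members of $\Xi$.

2) For $j=0,\dots,\mu-1$, select a random node $p$ in group $\pi((\mu\tau+j)\bmod P)$ and ask for (4.2).

There are at most $2n$ requests. Assume that all selections are fresh. We show that the round takes at least $\Lambda$ uses.

Call an interval of integers *aligned* if it starts at a multiple of its length. Let $\ell\in\{1,\beta,\dots,\beta^{h-1}\}$, and let $I$ be an aligned interval of $\beta\ell$ periods. Let $A$ be its first half, and let $J$ be an aligned interval of $\ell$ periods in its second half. Let $\mathcal U(J)$ be the set of values that are created or received in $I$ before $J$ and used in $J$. We claim that

$$|\mathcal U(J)|\ge w^2(\mu\ell-1).\tag{4.5}$$

Project all gradients onto the coordinates supplied during $A$. Values that precede $I$ project to zero, and so do inputs supplied in $J$. By (4.4), every value used in $J$ therefore projects into the span of the projections of $\mathcal U(J)$.

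Consider a query in $J$, at a node $p$ of group $j$. The gradient of its answer is

$$\sum_{a,c}u_{p,a}v_{p,c}\,\nabla C(p,p)_{ac}.$$

Apply Lemma 7 to this one request and project. The span just described must contain

$$\sum_{i\in\pi(A),\ i\le j}e_{i,a,c}\qquad(1\le a,c\le w),\tag{4.6}$$

where $e_{i,a,c}$ is the unit vector for the new entry $(a,c)$ in group $i$.

The interval $A$ is aligned and has length $\mu\ell$. The same is true of the interval of arguments of $\pi$ used by the queries of $J$. The map $\pi$ takes each such interval onto a residue class modulo $P/(\mu\ell)$. So the updated groups and the queried groups interleave: when both are listed in increasing order, the matrix recording $i\le j$ is a full triangle of ones, with or without its diagonal. Its rank is at least $\mu\ell-1$. Different pairs $(a,c)$ in (4.6) use disjoint coordinates, and (4.5) follows.

No use is counted for two intervals $J$. Indeed $I$ must be the shortest aligned interval, of length a power of $\beta$, that contains both the period in which the value appeared and the period of its use. The period of use then determines $J$.

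For each of the $h$ values of $\ell$ there are $P/(2\ell)$ intervals $J$, and $\mu\ell-1\ge\mu\ell/2$. The total is therefore at least $hP\mu w^2/4=\Lambda$.

By Lemma 6 the expected number of uses per request is at least $hw^2/16$. Finally $h\ge\lg N/(24\lg m)$. ||

## 4.5. Problems with Branching

**Proposition 2:** Let $m\ge15$, $N\ge m^{12}$ and $2\le s\le1+\lg N$. There is a structure with parameters $(m,N,s)$, and a random round on it, that takes an expected $\Omega(m^2s)$ uses per request, whatever rounds of the same kind precede it.

**Proof:** Put

$$h=\min\big(s-1,\lfloor\tfrac18\lg N\rfloor\big)\ge1,\qquad P=2^h,\qquad n=w^2P,\qquad\Lambda=\frac{hnw^2}{2}.$$

Take a complete binary tree of height $h$. From each leaf hang a path of $2n(\Lambda+n)$ nodes, which forms one group. The number of nodes is at most

$$2P+3hw^6P^3\le m^6P^4\le N .$$

Continue each branch into one child. A path from the root then meets at most $h+1\le s$ branches.

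The round first replaces all entries of $C_t$, at the $P-1$ nodes of depth less than $h$, by the members of $\Xi$. It then performs steps $\tau=0,\dots,n-1$. In step $\tau$ we do two things.

1) Descend from the root by the last $h$ binary digits of $\tau$, least significant first, and select a random node $p_\tau$ in the group reached.

2) Set $\theta_{p_\tau}=1$ and ask for (4.3) at $p_\tau$.

Finally the round resets these $\theta$ to zero. There are at most $4n$ requests.

Assume that all selections are fresh. In particular the $p_\tau$ are distinct. Let $E_d\subseteq\mathbb F^\Xi$ be the coordinate subspace belonging to the nodes of depth less than $d$. Its dimension is $w^2(2^d-1)$. We claim that for $0\le d\le h$,

$$E_d\subseteq V(J)\quad\text{for every aligned interval }J\text{ of }2^d\text{ steps}.\tag{4.7}$$

The steps of $J$ pass through every node of depth $d$. So for any node $t$ of smaller depth there are steps $\sigma<\tau$ in $J$ such that $t$ is the lowest common ancestor of $p_\sigma$ and $p_\tau$. The gradient of the answer at step $\tau$ is

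$$\sum_{\sigma'\le\tau}\sum_{a,c}u_{p_\tau,a}\,v_{p_{\sigma'},c}\,\nabla C(p_\tau,p_{\sigma'})_{ac}.$$

Pairs selected before $J$ have their coordinates in $L$, so Lemma 7 applies. The coefficient of $u_{p_\tau,a}v_{p_\sigma,c}$ is the sum of the unit vectors $e_{t',a,c}$ over the ancestors $t'$ of $t$. This sum therefore lies in $V(J)$. Subtracting the corresponding sum for the parent of $t$, if there is one, gives $e_{t,a,c}\in V(J)$. This proves (4.7).

Now let $J$ be aligned of length $2^{d+1}\le P$, with halves $J'$ and $J''$. By definition $V(J)\subseteq V(J')+V(J'')$. By (4.7) both summands contain $E_d$. Hence

$$\dim V(J')+\dim V(J'')\ge\dim V(J)+w^2(2^d-1).$$

Add these inequalities over all such intervals, and apply (4.7) to the intervals of length $2^h$. We obtain

$$\sum_{\tau}\dim V(\{\tau\})\ \ge\ nw^2\Big(\sum_{d=0}^{h-1}\frac{2^d-1}{2^{d+1}}+\frac{2^h-1}{2^h}\Big)=\frac{hnw^2}{2}=\Lambda .$$

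Step $\tau$ takes at least $\dim V(\{\tau\})$ uses, so the round takes at least $\Lambda$.

By Lemma 6 the expected number of uses per request is at least $hw^2/16$. Finally $h\ge s/32$. ||

## 4.6. Optimality of the Updating Procedure

**Theorem 3:** There is an absolute constant $c>0$ with the following property. Let $m\ge15$, $N\ge m^{12}$ and $1\le s\le1+\lg N$. Then there is a nested structure with parameters $(m,N,s)$ on which every algebraic procedure, for some initial basis and arbitrarily long request sequences, makes an expected number of at least

$$c\,m^2(s+\lg N/\lg m)$$

uses per request. In these sequences every EXCHANGE alters at most one coefficient, every ENTRY asks for one entry of $B^{-1}$, and every basis is unit triangular after permutation. For $s=1$ the bases are staircase matrices.

**Proof:** If $s\le\lg N/\lg m$, which includes the case $s=1$, use Proposition 1. Otherwise use Proposition 2. Repeat the round as often as desired, with a new set $\Xi$ each time. The bound holds on average over the random selections, so it holds for some fixed choice of them. ||

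# CHAPTER 5. CONCLUSIONS

A nested block-angular basis, with coupling constraints and coupling variables at all levels, can be updated in $O(m^2(s+\lg N/\lg m))$ exact operations. Any tableau entry is available at the same cost. Under the hypotheses of Theorem 3, no algebraic representation of the inverse improves both costs by more than a constant factor. In that range long staircases are easier than general trees by a factor of order $\lg m$, and the subquadratic bounds known for one dense block do not extend to them.

The results have the following limits.

1) The lower bound is a worst case over structures with given parameters, and particular structures may be easier. For example, with one level and no coupling variables, Winkler's update has a cost independent of the number of blocks.

2) The lower bound does not cover $N<m^{12}$, or procedures that may preprocess all future columns. We have not tried to minimize the exponent 12.

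3) The bounds concern the maintenance of the inverse. Our bound for a complete forward or backward transformation, as needed in a full ratio test, remains $O(Nm^2)$.

4) The saving relies on fast matrix multiplication, and forming $\tilde B\tilde B^T$ squares the condition number. No claim is made about numerical stability, bit complexity or speed at practical sizes.
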